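\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Pse}{\mathbf{P}^{\mathrm{se}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\one}{\bm{1}}
\newcommand{\gammab}{\bm{\gamma}}
\newcommand{\lambdab}{\bm{\lambda}}
\newcommand{\ent}{\operatorname{h}}
\newcommand{\Ent}{\operatorname{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Entry at a Time: A Short Proof and a Correction\\ for Symmetric Entropic Affinities}
\author{Claude}
\date{Autonomous unpublished manuscript}

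\begin{document}
\maketitle

\begin{abstract}
A symmetric entropic affinity is the cheapest symmetric stochastic $n\times n$ matrix whose rows all have perplexity at least $\xi$. Van Assel, Vayer, Flamary and Courty introduced it for the SNEkhorn algorithm. Their main result says that this matrix is unique, that it has an explicit form in terms of optimal dual variables, and that at least $n-1$ rows have perplexity exactly $\xi$. We prove uniqueness and the explicit form together, in a few lines, by minimizing a function of one real variable. The proof covers every cost matrix, that is, every symmetric matrix that is zero on the diagonal and positive elsewhere. It also determines the solution when some dual variables vanish. The published statement cannot be proved in full, because the count $n-1$ is false, even for six points in the plane, and so is uniqueness for general symmetric matrices with zero diagonal. We show that the count holds whenever the solution has no off-diagonal zero. In general at least $n/3$ rows are saturated, and the best guaranteed proportion tends to $1/2$ as $\xi$ grows.
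\end{abstract}

\section{Introduction}

Neighbor embedding methods start by turning pairwise distances into a weighted graph. Each row of the weight matrix describes the neighborhood of one sample, and the exponential of its Shannon entropy, the \emph{perplexity}, measures the size of that neighborhood. Giving all rows the same perplexity compensates for uneven sampling. This paper is about how far that requirement is met when the graph must also be undirected.

\medskip\noindent\textbf{Entropic Affinities.}
Hinton and Roweis \cite{hinton} fix the perplexity by tuning one Gaussian bandwidth per sample. The existence and computation of these bandwidths are studied in \cite{vlad}. The resulting matrix is not symmetric, and t-SNE \cite{tsne} averages it with its transpose, which alters both the row sums and the perplexities.

\medskip\noindent\textbf{Symmetric Entropic Affinities.}
Van Assel et al.\ \cite{snekhorn} recast entropic affinities as a transport problem with one entropy constraint per row, and then added symmetry as a constraint. Their main theorem, on the symmetric problem, consists of Propositions 4 and 5 of \cite{snekhorn}. Its proof has two parts: a perturbation argument for uniqueness, and an analysis of a Karush--Kuhn--Tucker (KKT) system with a matrix multiplier for symmetry. We know of no other proof. A sequel \cite{otari} treats non-symmetric transport under the assumption that all entropy multipliers are positive. A recent application \cite{semikhorn} takes every row of the symmetric solution to have the target perplexity.

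\medskip\noindent\textbf{Contributions.}
We replace both parts of the original proof by one short argument (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). The same scalar minimization gives the transport characterization of ordinary entropic affinities (Proposition~\ref{prop:ea}). We do not prove the statements of \cite{snekhorn} word for word, since some of their clauses are false. Each clause is either proved or refuted and replaced, as recorded in Table~\ref{tab:status}. Section~\ref{sec:count} gives counterexamples to the count $n-1$ and a corrected count. The proof of Theorem~\ref{thm:main} does not depend on that section.

\medskip\noindent\textbf{Notations.}
We mostly keep the symbols of \cite{snekhorn}. Throughout, $n\ge2$ and $\xi$ is a real number with $1\le\xi<n$, which includes the integer perplexities considered there. We write $\mathcal S$ for the symmetric $n\times n$ matrices and $\mathcal S_+$ for those with nonnegative entries. The set $\mathcal D$ of \emph{cost matrices} consists of the $\Cb\in\mathcal S_+$ with $C_{ij}=0\iff i=j$. Let $\eta(t)=-t\log t$, with $\eta(0)=0$. For $\p\in\R_+^n$, put $\ent(\p)=\sum_j\eta(p_j)$ and $\Ent(\p)=\sum_j(\eta(p_j)+p_j)$, so that $\Ent=\ent+1$ on probability vectors. Row $i$ of $\Pb$ is $\Pb_{i:}$, and $\bm\alpha\oplus\bm\beta=(\alpha_i+\beta_j)_{ij}$. The exponential and the division $\oslash$ act entrywise.

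\section{Entropic Affinities and Lagrangian Duality}\label{sec:background}

\noindent\textbf{Entropic Affinities (EAs).}
An entropic affinity for $\Cb\in\R^{n\times n}$ is a matrix $\Pb^{\mathrm e}$ such that, for some $\varepsilon_1,\dots,\varepsilon_n>0$ and all $i,j$,
\begin{equation}\label{eq:EA}\tag{EA}
P^{\mathrm e}_{ij}=\frac{\exp(-C_{ij}/\varepsilon_i)}{\sum_\ell\exp(-C_{i\ell}/\varepsilon_i)},
\qquad \Ent(\Pb^{\mathrm e}_{i:})=\log\xi+1 .
\end{equation}
It belongs to the compact convex set
\[
\mathcal H_\xi=\{\Pb\in\R_+^{n\times n}:\ \Pb\one=\one,\ \ \Ent(\Pb_{i:})\ge\log\xi+1\text{ for all }i\}.
\]
A row is \emph{saturated} if its entropy constraint is an equality, that is, if $\ent(\Pb_{i:})=\log\xi$.

\medskip\noindent\textbf{Slater's Theorem.}
The only result we quote is the following textbook theorem \cite[Theorem 28.2]{rockafellar}, which \cite{snekhorn} also uses. Let $f,g_1,\dots,g_k$ be real convex functions on a convex set $X\subset\R^d$, and let $A$ be an affine map. Suppose that $v=\inf\{f(x):x\in X,\ g(x)\le0,\ A(x)=0\}$ is finite, and that some feasible point in the relative interior of $X$ has $g_i<0$ for all $i$. Then
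\[
v=\max_{\gammab\ge0,\,\lambdab}\ \inf_{x\in X}\ f(x)+\langle\gammab,g(x)\rangle+\langle\lambdab,A(x)\rangle ,
\]
and the maximum is attained.

\medskip\noindent\textbf{A Scalar Problem.}
For $a\ge0$ and $b\in\R$,
\begin{equation}\label{eq:scalar}\tag{Scalar}
\operatorname*{arg\,min}_{t\ge0}\ \big[a(t\log t-t)-bt\big]=
\begin{cases}
\{e^{b/a}\}&\text{if }a>0,\\
\{0\}&\text{if }a=0,\ b<0,\\
\R_+&\text{if }a=0,\ b=0,\\
\emptyset&\text{if }a=0,\ b>0.
\end{cases}
\end{equation}
Indeed, the derivative on $(0,\infty)$ is $a\log t-b$. The first case is the usual source of exponential formulas in entropic optimal transport \cite{cuturi,peyre}. The other three will handle vanishing multipliers.

\section{Entropic Affinities, Entry by Entry}\label{sec:main}

We treat the problem without symmetry first, then the symmetric one. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Entropic Affinities as a Transport Problem}

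Consider the problem
\begin{equation}\label{eq:OT}\tag{OT}
\min_{\Pb\in\mathcal H_\xi}\ \langle\Pb,\Cb\rangle .
\end{equation}

\begin{proposition}\label{prop:ea}
Let $\Cb\in\R^{n\times n}$, and let $\mu$ be the largest number of times that a row of $\Cb$ attains its minimum. Any solution of \eqref{eq:EA} is the unique solution of \eqref{eq:OT}. Conversely, if $\mu\ne\xi$ and \eqref{eq:OT} has a unique solution, then this solution solves \eqref{eq:EA}. If $\mu=\xi$, then \eqref{eq:OT} has a unique solution and \eqref{eq:EA} has none.
\end{proposition}

This is \cite[Proposition 1]{snekhorn} together with its one exceptional case. The hypothesis made there, that no row is constant, does not exclude $\mu=\xi$: take all rows equal to $(0,0,1)$ and $\xi=2$.

\subsection{The Symmetric Problem}

The symmetric entropic affinity problem of \cite{snekhorn} is
\begin{equation}\label{eq:SEA}\tag{SEA}
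\min_{\Pb\in\mathcal H_\xi\cap\mathcal S}\ \langle\Pb,\Cb\rangle .
\end{equation}
Its Lagrangian and dual function are
\begin{align*}
\mathcal L(\Pb,\gammab,\lambdab)&=\langle\Pb,\Cb\rangle+\sum_i\gamma_i\big(\log\xi+1-\Ent(\Pb_{i:})\big)+\langle\lambdab,\one-\Pb\one\rangle,\\
q(\gammab,\lambdab)&=\inf_{\Pb\in\mathcal S_+}\mathcal L(\Pb,\gammab,\lambdab).
\end{align*}
A \emph{dual solution} is a maximizer of $q$ over $\R^n_+\times\R^n$.

\begin{theorem}[Uniqueness and form of the solution]\label{thm:main}
Let $\Cb\in\mathcal D$. Then \eqref{eq:SEA} has a unique solution $\Pse$, strong duality holds, and a dual solution exists. Let $(\gammab,\lambdab)$ be any dual solution and $I=\{i:\gamma_i=0\}$. Every row $i\notin I$ of $\Pb=\Pse$ is saturated, and
\begin{equation}\label{eq:form}
P_{ij}=
\begin{cases}
\exp\Big(\dfrac{\lambda_i+\lambda_j-2C_{ij}}{\gamma_i+\gamma_j}\Big)&\text{if }i\notin I\text{ or }j\notin I,\\[2mm]
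0&\text{if }i,j\in I\text{ and }i\ne j.
\end{cases}
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\gammab>0$, all rows are saturated and $\Pse=\exp\big((\lambdab\oplus\lambdab-2\Cb)\oslash(\gammab\oplus\gammab)\big)$.
\item[(b)] At least $n-1$ of the $\gamma_i$ are positive if and only if $\Pse$ has no off-diagonal zero. In that case at least $n-1$ rows are saturated.
\end{enumerate}
\end{theorem}

The entries $P_{ii}$ with $i\in I$, which \eqref{eq:form} omits, are fixed by the row sums. The idea of the proof is that on $\mathcal S_+$ the Lagrangian is a sum of independent copies of \eqref{eq:scalar}. A single dual solution therefore dictates the off-diagonal entries of every primal solution, so the formula itself implies uniqueness.

\begin{remark}[Costs outside $\mathcal D$]\label{rem:unique}
In \cite[Proposition 4]{snekhorn}, uniqueness is asserted for all symmetric $\Cb$ with zero diagonal. This fails even for nonzero, nonnegative $\Cb$. Take $n=4$, $\xi=2$, $C_{12}=C_{21}=1$ and all other costs zero. If $\bm\Pi$ is the matrix of either permutation $(13)(24)$ or $(14)(23)$, then $(\mathrm{Id}+\bm\Pi)/2$ is feasible and has cost zero.
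\end{remark}

\noindent\textbf{Comparison with the original proof.}
For uniqueness, \cite[Appendix A.4]{snekhorn} averages two solutions, finds a ball around the average on which all entropy constraints are strict, and moves inside that ball along the graph Laplacian of $\Cb$. For the formula, it introduces an $n\times n$ multiplier for symmetry and eliminates it from the KKT system. Our proof needs no separate uniqueness lemma, no perturbation and no matrix multiplier.

It also avoids three gaps. First, $\Pb\mapsto\Ent(\Pb_{i:})$ is not strictly concave, since two different matrices can share row $i$. Second, the Laplacian perturbation makes any off-diagonal zero negative. Third, the first-order condition is written as an equality in every entry, whereas only an inequality holds where $P_{ij}=0$. The third gap is the origin of the count $n-1$. Two vanishing multipliers $\gamma_i=\gamma_j=0$ are not contradictory: they only force $P_{ij}=0$.

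\medskip\noindent\textbf{Related work.}
The Lagrangian, the strictly feasible point, the exponential formula and the idea of examining the diagonal on $I$ are from \cite{snekhorn}. That paper also notes that the Lagrangian has a unique minimizer when $\gammab>0$, and \cite{otari} minimizes its Lagrangian row by row under the same assumption. Recovering primal solutions among the minimizers of a Lagrangian is classical \cite[Theorem 28.1]{rockafellar}. Our addition is that this minimization determines all off-diagonal entries for every $\gammab\ge0$, so that it carries the whole theorem. The proof of Proposition~\ref{prop:ea} combines the Gibbs variational principle \cite{jaynes} with the usual continuity argument for the bandwidths \cite{vlad}.

\begin{table}[t]
\centering\small
\caption{The claims of \cite[Propositions 1, 4 and 5]{snekhorn}. The last four lines concern $\Cb\in\mathcal D$.}\label{tab:status}
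\medskip
\begin{tabular}{lll}
\toprule
Claim & Status & Where\\
\midrule
\eqref{eq:EA} is equivalent to \eqref{eq:OT} & true exactly when $\mu\ne\xi$ & Prop.~\ref{prop:ea}\\
Uniqueness for $\Cb\in\mathcal D$ & true & Thm.~\ref{thm:main}\\
Uniqueness for $\Cb\in\mathcal S$ with zero diagonal & false & Rem.~\ref{rem:unique}\\
Strong duality & true & Thm.~\ref{thm:main}\\
Formula and full saturation if $\gammab>0$ & true & Thm.~\ref{thm:main}(a)\\
At least $n-1$ positive multipliers & true iff no off-diagonal zero & Thm.~\ref{thm:main}(b)\\
At least $n-1$ saturated rows & false; at least $n/3$ is true & Props.~\ref{prop:counter}, \ref{prop:count}\\
\bottomrule
\end{tabular}
\end{table}

\section{Counting the Saturated Rows}\label{sec:count}

A point that is close to many others receives mass from all of them. By symmetry its own row is then spread out, possibly more than its constraint demands. Several such points can coexist.

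\begin{proposition}[Two unsaturated rows]\label{prop:counter}
In each of the following cases, $n=6$, $\Cb\in\mathcal D$, and exactly four rows of $\Pse$ are saturated.
\begin{enumerate}
\item[(a)] The perplexity is $\xi=4$, and the cost and its solution are
\[
\Cb=\begin{pmatrix}
0&1&1&1&3&3\\
1&0&3&3&1&1\\
1&3&0&6&6&6\\
1&3&6&0&6&6\\
3&1&6&6&0&6\\
3&1&6&6&6&0
\end{pmatrix},\qquad
\Pse=\frac1{16}\begin{pmatrix}
6&0&4&4&1&1\\
0&6&1&1&4&4\\
4&1&8&1&1&1\\
4&1&1&8&1&1\\
1&4&1&1&8&1\\
1&4&1&1&1&8
\end{pmatrix}.
\]
\item[(b)] The perplexity is $\xi=2$, and $\Cb$ is the squared Euclidean distance on $\{-1,0,1\}\times\{-1,1\}$.
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:main}, every dual solution in these examples has at least two vanishing $\gamma_i$. Both of the $n-1$ claims in \cite{snekhorn} therefore fail. The next result replaces them. It leaves out the trivial case $\xi=1$, where $\Pse=\mathrm{Id}$, every row is saturated, and $\gammab=\lambdab=0$ is a dual solution.

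\begin{proposition}[Corrected count]\label{prop:count}
Let $\xi>1$ and $\theta=\max\{\frac12,\,1-\frac1{e\log\xi}\}$.
\begin{enumerate}
\item[(a)] For every $\Cb\in\mathcal D$ and every dual solution, at least $\frac{\theta}{1+\theta}\,n\ge\frac n3$ indices have $\gamma_i>0$. The corresponding rows are saturated.
\item[(b)] For every integer $m\ge\xi$, there is a $\Cb\in\mathcal D$ of size $n=2m+1$ for which exactly $m+1$ rows are saturated.
\end{enumerate}
\end{proposition}

The largest proportion of saturated rows that can be guaranteed for all $n$ and $\Cb$ thus lies between $\theta/(1+\theta)$ and $1/2$. It tends to $1/2$ as $\xi\to\infty$.

\section{Conclusion}

Uniqueness and the explicit form of symmetric entropic affinities follow from Slater's theorem and one scalar minimization. The same argument shows that the rows with vanishing multiplier exchange no mass with one another, and there can be about $n/2$ of them. The formula used by SNEkhorn is correct whenever the optimal multipliers are positive. Otherwise the dual maximum lies on the boundary of $\gammab\ge0$, and the affinity is recovered from \eqref{eq:form} and the row sums. Full saturation was observed in the experiments of \cite{snekhorn}, and it would be useful to find conditions on the data that guarantee it.

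\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:ea}}

Both problems split over rows. Fix a row $\cb$ of $\Cb$, let $M$ be the set of positions of its minimum, and put $\p^\varepsilon=e^{-\cb/\varepsilon}/Z$ with $Z=\sum_je^{-c_j/\varepsilon}$. Apply \eqref{eq:scalar} with $a=\varepsilon$ and $b=-c_j-\varepsilon\log Z$, and sum over $j$. This shows that $\p^\varepsilon$ is the unique minimizer of $\langle\p,\cb\rangle-\varepsilon\ent(\p)$ among probability vectors. If $\ent(\p^\varepsilon)=\log\xi$, every other feasible $\p$ therefore satisfies
\[
\langle\p-\p^\varepsilon,\cb\rangle>\varepsilon\big(\ent(\p)-\log\xi\big)\ge0 .
\]
This proves the first claim. The other two follow from the three possible cases for each row.
\begin{itemize}
\item If $|M|<\xi$, such an $\varepsilon$ exists. Indeed $\ent(\p^\varepsilon)$ is continuous in $\varepsilon$, with limits $\log|M|$ at $0$ and $\log n$ at $\infty$.
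\item If $|M|>\xi$, every probability vector on $M$ close to the uniform one is optimal, so uniqueness fails.
\item If $|M|=\xi$, the uniform vector on $M$ is the only feasible vector supported on $M$, hence the only minimizer. It has a zero entry since $\xi<n$, so it is not of the form $\p^\varepsilon$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The matrix $\frac1n\one\one^\top$ is feasible, lies in the relative interior of $\mathcal S_+$, and satisfies the entropy constraints strictly. So a primal solution exists by compactness, and Slater's theorem gives strong duality and a dual solution.

Fix any dual solution $(\gammab,\lambdab)$. For every primal solution $\Pb$,
\[
\langle\Pb,\Cb\rangle=q(\gammab,\lambdab)\le\mathcal L(\Pb,\gammab,\lambdab)
=\langle\Pb,\Cb\rangle-\sum_i\gamma_i\big(\ent(\Pb_{i:})-\log\xi\big)\le\langle\Pb,\Cb\rangle .
\]
Equality holds throughout. Hence the rows $i\notin I$ are saturated, and $\Pb$ minimizes $\mathcal L(\cdot,\gammab,\lambdab)$ on $\mathcal S_+$. For $\Qb\in\mathcal S_+$, averaging the terms $(i,j)$ and $(j,i)$ gives
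\begin{equation}\label{eq:split}
\begin{gathered}
\mathcal L(\Qb,\gammab,\lambdab)=\text{const}+\tfrac12\sum_{i,j}\varphi_{ij}(Q_{ij}),\\
\varphi_{ij}(t)=(\gamma_i+\gamma_j)(t\log t-t)-(\lambda_i+\lambda_j-2C_{ij})\,t .
\end{gathered}
\end{equation}
The entries $Q_{ij}$ with $i\le j$ range independently over $\R_+$, so each $P_{ij}$ minimizes $\varphi_{ij}$. Now apply \eqref{eq:scalar}.
\begin{itemize}
\item If $\gamma_i+\gamma_j>0$, we get the first line of \eqref{eq:form}.
\item If $i\in I$, then $\varphi_{ii}(t)=-2\lambda_it$ has a minimizer, so $\lambda_i\le0$.
\item If $i,j\in I$ are distinct, it follows that $\lambda_i+\lambda_j-2C_{ij}<0$, so $P_{ij}=0$.
\end{itemize}
Thus every primal solution satisfies \eqref{eq:form}. This fixes its off-diagonal entries, and $\Pb\one=\one$ fixes its diagonal, so the solution is unique. Statements (a) and (b) are the cases $I=\emptyset$ and $|I|\le1$, since \eqref{eq:form} has an off-diagonal zero exactly when $|I|\ge2$. \qed

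\subsection{Proof of Proposition~\ref{prop:counter}}

To check the examples, we run the preceding argument backwards.

\begin{lemma}\label{lem:cert}
Let $\Cb\in\mathcal D$, $\gammab\ge0$ and $I=\{i:\gamma_i=0\}$, and let $\lambdab$ vanish on $I$. If $\Pb\in\mathcal H_\xi\cap\mathcal S$ satisfies \eqref{eq:form} and its rows $i\notin I$ are saturated, then $\Pb=\Pse$.
\end{lemma}

\begin{proof}
By \eqref{eq:scalar}, each $P_{ij}$ minimizes $\varphi_{ij}$; note that $\varphi_{ii}=0$ for $i\in I$. By \eqref{eq:split}, every feasible $\Qb$ then satisfies $\langle\Qb,\Cb\rangle\ge\mathcal L(\Qb,\gammab,\lambdab)\ge\mathcal L(\Pb,\gammab,\lambdab)=\langle\Pb,\Cb\rangle$.
\end{proof}

\noindent\textbf{Part (a).}
The displayed matrix is symmetric and stochastic. It satisfies \eqref{eq:form} with
\[
\gammab=\tfrac{2}{\log2}\,(0,0,1,1,1,1),\qquad\lambdab=-2\,(0,0,1,1,1,1).
\]
Indeed, the formula gives $2^{-1-C_{ij}}$ for $i\le2<j$ and $2^{-1-C_{ij}/2}$ for $i,j\ge3$. Measured in bits, rows $3$ to $6$ have Shannon entropy $\frac12+\frac24+4\cdot\frac4{16}=2$, so they are saturated. Rows $1$ and $2$ have entropy $3-\frac38\log_26$, which exceeds $2$ because $6^3<2^8$. Lemma~\ref{lem:cert} applies.

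\medskip\noindent\textbf{Part (b).}
Let $I$ consist of the two midpoints $(0,\pm1)$. Each corner is at squared distances $1,5$ from the midpoints and $4,4,8$ from the other corners. For $v\in(0,1)$, put $Z=1+v+2v^2+v^4+v^5$. Set $\gamma_j=-2/\log v$ and $\lambda_j=-\gamma_j\log Z$ at the corners, and $\gamma_i=\lambda_i=0$ on $I$. Define the symmetric matrix $\Pb$ by \eqref{eq:form}, choosing the two remaining diagonal entries so that their rows sum to one. Up to order, the rows are
\[
\tfrac1Z(1,v,v^5,v^2,v^2,v^4)\ \text{ at a corner},\qquad
(p,p,p',p',1-2p-2p',0)\ \text{ at a midpoint},
\]
where $p=v/Z$ and $p'=v^5/Z$.

A corner row has $\ent=0.613\ldots$ at $v=1/6$ and $\ent=0.710\ldots$ at $v=1/5$. Choose $v$ in between so that $\ent=\log2=0.693\ldots$. Then $1<Z<4/3$, so $1/8<p<1/5$, and the midpoint rows are nonnegative because $p'<p$. Merging entries cannot increase entropy, and $\ent(p,p,1-2p)$ increases on $[0,1/3]$. The midpoint rows therefore have entropy at least $\ent(\frac18,\frac18,\frac34)=0.735\ldots>\log2$. Lemma~\ref{lem:cert} applies. \qed

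\subsection{Proof of Proposition~\ref{prop:count}}

\noindent\textbf{Part (a).}
Write $\Pb=\Pse$ and let $J$ be the complement of $I$. Fix $i\in I$ and put $s_i=\sum_{j\in J}\eta(P_{ij})$. By \eqref{eq:form}, row $i$ is supported on $J\cup\{i\}$, so
\begin{equation}\label{eq:row}
\log\xi\le\eta(P_{ii})+s_i .
\end{equation}
We saw in Appendix~\ref{app:main} that $\lambda_i\le0$. For $j\in J$, \eqref{eq:form} therefore gives $P_{ji}\le e^{\lambda_j/\gamma_j}=P_{jj}$, whence $P_{ij}=P_{ji}\le1/2$.

The function $t\mapsto\eta(1-t)$ is concave on $[0,1]$ and vanishes at $0$, so it is subadditive. Moreover $\eta(1-t)\le\eta(t)$ on $[0,1/2]$, since $\eta(t)-\eta(1-t)$ is concave there and vanishes at both ends. Hence
\[
\eta(P_{ii})=\eta\Big(1-\sum_{j\in J}P_{ij}\Big)\le\sum_{j\in J}\eta(1-P_{ij})\le s_i .
\]
We also have $\eta(P_{ii})\le1/e$. Inserting these two bounds in \eqref{eq:row} gives $s_i\ge\theta\log\xi$. Sum over $i\in I$, and use symmetry and the saturation of the rows in $J$:
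\[
|I|\,\theta\log\xi\le\sum_{j\in J}\sum_{i\in I}\eta(P_{ji})\le\sum_{j\in J}\ent(\Pb_{j:})=|J|\log\xi .
\]
Since $|I|=n-|J|$, we obtain $|J|\ge\theta n/(1+\theta)$.

\medskip\noindent\textbf{Part (b).}
Split the indices into sets $I$ and $J$ of sizes $m$ and $m+1$. Let $\Pb$ be the symmetric matrix with unit row sums whose off-diagonal entries are $0$ within $I$, $p$ between $I$ and $J$, and $r$ within $J$. Its diagonal entries are $1-(m+1)p$ on $I$ and $d=1-mp-mr$ on $J$.

First take $r=0$. As $p$ goes from $0$ to $1/(m+1)$, the entropy of a row in $J$ increases strictly from $0$ to $\log(m+1)$. It thus equals $\log\xi$ at some $p_0\in(0,1/(m+1))$, where $d>p_0$. A row in $I$ is obtained from a row in $J$ by splitting the entry $d$ into the positive parts $p_0$ and $d-p_0$. Its entropy therefore exceeds $\log\xi$.

By continuity and the intermediate value theorem, for small $r>0$ we can choose $p$, tending to $p_0$ as $r\to0$, so that the rows in $J$ are still saturated. For $r$ small enough, $\Pb$ is nonnegative, $d>\max(p,r)$, and the rows in $I$ still have entropy above $\log\xi$.

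Define $\Cb\in\mathcal D$ by the off-diagonal values $1$ within $I$, $\frac12\log(d/p)$ between $I$ and $J$, and $\log(d/r)$ within $J$. Then \eqref{eq:form} holds with $(\gamma_i,\lambda_i)=(0,0)$ on $I$ and $(1,\log d)$ on $J$. By Lemma~\ref{lem:cert}, $\Pb=\Pse$, and its saturated rows are exactly those in $J$. \qed

\end{document}
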